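\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[text={6.2in,8.5in},centering]{geometry}

\swapnumbers
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\title{An elementary proof of posterior contraction\\ in the current status continuous mark model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian estimation of the joint distribution function of an event time and a continuous mark under current status censoring. For histogram priors with Dirichlet or graph-Laplacian weights, Jongbloed, van der Meulen and Pang obtained the pointwise contraction rate $(n/\log n)^{-\rho/(3(\rho+2))}$ when the true density is $\rho$-H\"older. We give a short, self-contained proof of their theorem. The marginal likelihood is bounded from below at every possible sample, after which the result follows from the Cauchy--Schwarz inequality and the generating function of the binomial distribution. No Kullback--Leibler or Hellinger estimates, concentration inequalities or general contraction theorems are invoked. The resulting bound is exponentially small, and so the same rate holds in the supremum norm.
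\end{abstract}

\section{Introduction}

\subsection{Problem formulation}
Suppose that a subject experiences an event at time $X$, and that the event carries a mark $Y>0$. The subject is examined once, at a time $T$ which is independent of $(X,Y)$ and has density $g$. The examination reveals the mark if the event has already happened, but it never reveals $X$. What is recorded is therefore
\[ W=(T,Z),\qquad Z=Y\,\ind_{\{X\le T\}}. \]
This is the current status continuous mark model. The aim is to recover the distribution function $F_0$ of $(X,Y)$ from a sample $\cD_n=(W_1,\dots,W_n)$ of independent copies of $W$.

\subsection{Related literature}
\citet{HMG} use this model for HIV vaccine trials. The nonparametric maximum likelihood estimator is in general inconsistent \citep{MW}. Consistent estimators based on smoothing are given by \citet{GJW11,GJW12}.

\citet*{JMP}, henceforth JMP, introduce the Bayesian procedure studied here and derive its contraction rate (their Theorem 3.4). Theirs is the only proof of this result that we know. It follows the scheme of \citet{GGV}. One part bounds the prior mass of a Kullback--Leibler neighbourhood. This passes through $L_1$ and Hellinger distances, and then uses a small ball lemma for the Dirichlet distribution and a Lipschitz property of the softmax map. The other part constructs tests, whose errors are bounded by Bernstein's inequality.

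The general devices that we use have a long history. Comparing the marginal likelihood with the true likelihood goes back to \citet{Schwartz}; see \citet{Kleijn} for a systematic treatment. \citet{Walker} avoids tests by taking square roots of posterior probabilities, and our Cauchy--Schwarz step is a variant of that idea. Related explicit bounds for convex alternatives are in \citet{Jiang}. Separating two hypotheses by a pair of opposite exponential moments is also classical; see for instance \citet{GJN}. Controlling a normalised exponential through a uniform bound on its exponent is familiar from logistic Gaussian priors \citep[Lemma 3.1]{VZ}. No result from these papers is needed below.

\subsection{Contribution}
We prove the theorem of JMP from first principles. From their proof we keep the idea of counting observations inspected just before or just after the time of interest, combined with monotonicity. The simplification has three sources.
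\begin{enumerate}
\item The density of an observation is linear and monotone in the density $f$ of $(X,Y)$. A one-sided bound $f\ge e^{-\gamma}f_0$ therefore passes directly to the likelihood, at every sample. For both priors such a bound holds on a small cube of log-heights. This replaces all divergence calculations.
\item With a deterministic bound on the denominator in Bayes' formula, one application of the Cauchy--Schwarz inequality replaces the tests and the general contraction argument.
\item For every set $B$, the probability of $Z\in B$ is monotone in the inspection time. This handles deviations of either sign, and the boundary of the support, in a single inequality.
\end{enumerate}
The argument also gives an exponential bound, requires no upper bound on $g$, and repairs a step of JMP at the boundary (Remark \ref{rem:boundary}).

\subsection{Outline}
Section \ref{sec:model} describes the likelihood and the priors. In Section \ref{sec:main} the theorem is stated and deduced from two lemmas, which are proved in Section \ref{sec:proofs}. Section \ref{sec:disc} discusses extensions.

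\subsection{Notation}
We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. When $(X,Y)$ has density $f$, its distribution function is $F$, probabilities and expectations are $\PP_f$ and $\EE_f$, and the law of one observation $W$ is $P_f$. The subscript $0$ refers to the true density $f_0$. All densities of $(X,Y)$ vanish outside $\cM=[0,M_1]\times[0,M_2]$.

\section{Likelihood and prior specification}\label{sec:model}

\subsection{Likelihood}
Let $\mu$ be the sum of planar Lebesgue measure on $\{z>0\}$ and linear Lebesgue measure on $\{z=0\}$. The law $P_f$ has $\mu$-density
\[
s_f(t,z)=g(t)\Bigl(\ind_{\{z>0\}}\int_0^t f(u,z)\dd u+\ind_{\{z=0\}}\int_t^\infty\!\!\int_0^\infty f(u,v)\dd v\dd u\Bigr),
\]
and the likelihood is $l(f)=\prod_{i=1}^n s_f(W_i)$. From this formula, for any $\gamma\ge0$ and any sample,
\begin{equation}\label{eq:mono}
f\ge e^{-\gamma}f_0\quad\Longrightarrow\quad l(f)\ge e^{-n\gamma}\,l(f_0).
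\end{equation}

\subsection{Prior specification}\label{sec:prior}
Partition $\cM$ into $p=p_n$ bins $C_1,\dots,C_p$ of equal area. The prior $\Pi_n$ is the law of the histogram $f_\theta=\sum_j\theta_j|C_j|^{-1}\ind_{C_j}$, where the probability vector $\theta$ is drawn in one of two ways.
\begin{enumerate}
\item \emph{Dirichlet (D-prior).} Here $\theta\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_p)$.
\item \emph{Logistic-normal with graph-Laplacian precision (LNGL-prior).} Here
\begin{equation}\label{eq:softmax}
\theta_j=\frac{e^{H_j}}{e^{H_1}+\dots+e^{H_p}},
\end{equation}
where $H\sim N_p(0,\tau^{-1}\Upsilon^{-1})$, $\tau>0$ is fixed, and $\Upsilon$ is the Laplacian of the adjacency graph of the bins plus $p^{-2}$ times the identity. In other words,
\begin{equation}\label{eq:form}
h^{\top}\Upsilon h=\sum_{j\sim k}(h_j-h_k)^2+p^{-2}\sum_j h_j^2,\qquad h\in\RR^p,
\end{equation}
with the first sum over unordered pairs of adjacent bins.
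\end{enumerate}
A Dirichlet vector is a normalised vector of independent Gamma variables. So the D-prior is also of the form \eqref{eq:softmax}, with independent $e^{H_j}\sim\mathrm{Gamma}(\alpha_j,1)$. In both cases the posterior is
\begin{equation}\label{eq:bayes}
\Pi_n(U\mid\cD_n)=\int_U l(f)\dd\Pi_n(f)\Big/\int l(f)\dd\Pi_n(f).
\end{equation}

\section{Posterior contraction}\label{sec:main}
For $\rho\in(0,1]$, define the bin width and the rate by
\[ \delta_n=(n/\log n)^{-\frac1{\rho+2}},\qquad \eta_n=(n/\log n)^{-\frac{\rho}{3(\rho+2)}}. \]
They satisfy
\begin{equation}\label{eq:rates}
\eta_n^3=\delta_n^\rho,\qquad n\eta_n^3=\delta_n^{-2}\log n\to\infty .
\end{equation}
In the notation of JMP, $\eta_n=\varepsilon_n^{2/3}$ and $\delta_n^2=\varepsilon_n^{4/\rho}$.

\begin{ass}\label{ass:f}
On $\cM$, the density $f_0$ is $\rho$-H\"older and $0<\ul M\le f_0\le\ol M<\infty$.
\end{ass}

\begin{ass}\label{ass:g}
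There is a constant $\ul K>0$ with $g\ge\ul K$ on $(0,M_1)$.
\end{ass}

\begin{ass}\label{ass:prior}
The common area of the bins is $\asymp\delta_n^2$ and their largest diameter is $\lesssim\delta_n$. For the D-prior, $a/p\le\alpha_j\le1$ for all $j$, with $a>0$ fixed.
\end{ass}

\begin{thm}\label{thm:main}
Let $\Pi_n$ be the D-prior or the LNGL-prior, and let Assumptions \ref{ass:f}--\ref{ass:prior} hold. There is a constant $C$ such that, for every $(x,y)\in\cM$ and all sufficiently large $n$,
\begin{equation}\label{eq:main}
\EE_0\,\Pi_n\bigl(f\colon|F(x,y)-F_0(x,y)|>C\eta_n\mid\cD_n\bigr)\le 2e^{-n\eta_n^3}.
\end{equation}
In particular, the left-hand side tends to zero for this and every larger $C$.
\end{thm}

\begin{rem}
This contains Theorem 3.4 of JMP. We have made explicit two conditions that are used in their proof but not repeated in their statement: they work under two-sided bounds on $g$ (their Assumption 3.2), and their bins are squares of side $\delta_n$. Neither condition can simply be dropped. If $T>M_1$ almost surely, the law of the data depends only on the law of $Y$. If the bins are horizontal strips, then $F(x,M_2)=x/M_1$ for every histogram, whatever the area of the strips.
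\end{rem}

We deduce the theorem from two lemmas. The first concerns the prior and the second the censoring mechanism.

\begin{lem}\label{lem:prior}
There is a constant $A>0$ such that, for all sufficiently large $n$ and every sample,
\[ \int l(f)\dd\Pi_n(f)\ge e^{-An\eta_n^3}\,l(f_0). \]
\end{lem}

Put $\Lambda=\ol M M_2$, an upper bound for the true density of $X$, and $\cX_n=\{0,M_1\}\cup[\eta_n,M_1-\eta_n]$.

\begin{lem}\label{lem:sep}
Let $\eta_n\le M_1$, $(x,y)\in\cX_n\times[0,M_2]$ and $C>\Lambda+1$. Let $U$ be either of the sets
\[ U^{\pm}=\{f\colon\pm(F(x,y)-F_0(x,y))>C\eta_n\}. \]
Then there is a Borel set $Q\subset[0,\infty)^2$ such that
\[ P_f(Q)-(1+\eta_n)P_0(Q)\ge\ul K(C-\Lambda-1)\,\eta_n^2\qquad\text{for all }f\in U. \]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $C=\Lambda+1+2(A+2)/\ul K$. Let $n$ be so large that Lemma \ref{lem:prior} applies, $\eta_n\le\min(1,M_1)$ and $x\in\cX_n$. Let $U$ and $Q$ be as in Lemma \ref{lem:sep}, let $N$ be the number of observations in $Q$, and put $r=1+\eta_n\le2$. As $N$ is binomial, every $f\in U$ satisfies
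\begin{align*}
\EE_0[r^N]\,\EE_f[r^{-N}]
&=\bigl(1+\eta_nP_0(Q)\bigr)^n\Bigl(1-\frac{\eta_n}{r}P_f(Q)\Bigr)^n\\
&\le\exp\Bigl(-\frac{n\eta_n}{r}\bigl(P_f(Q)-rP_0(Q)\bigr)\Bigr)\le e^{-(A+2)n\eta_n^3}.
\end{align*}
By \eqref{eq:bayes} and Lemma \ref{lem:prior},
\begin{equation}\label{eq:dom}
l(f_0)\,\Pi_n(U\mid\cD_n)\le e^{An\eta_n^3}\int_U l(f)\dd\Pi_n(f).
\end{equation}
Therefore
\begin{align*}
\bigl(\EE_0\,\Pi_n(U\mid\cD_n)\bigr)^2
&\le\EE_0[r^N]\;\EE_0\bigl[r^{-N}\,\Pi_n(U\mid\cD_n)\bigr]\\
&\le e^{An\eta_n^3}\int_U\EE_0[r^N]\,\EE_f[r^{-N}]\dd\Pi_n(f)\le e^{-2n\eta_n^3}.
\end{align*}
The first step is the Cauchy--Schwarz inequality together with $\Pi_n(U\mid\cD_n)\le1$. For the second, multiply \eqref{eq:dom} by $r^{-N}$ and integrate over the sample with respect to $\mu^n$. Taking square roots and adding the bounds for $U^+$ and $U^-$ gives \eqref{eq:main}.
\end{proof}

\section{Proof of Lemmas}\label{sec:proofs}

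\subsection{Proof of Lemma \ref{lem:prior}}
\begin{proof}
Let $h_j^0=\sup_{C_j}\log f_0$ and consider the cube $\Omega_n=\prod_{j=1}^p[h_j^0,\,h_j^0+1/n]$. By Assumption \ref{ass:f}, it lies in $[-R,R]^p$ for some $R$ not depending on $n$.

\medskip
\noindent\textbf{Step 1: the likelihood on the cube.}
The bins have equal area, so $f_\theta=\phi/\int\phi$ with $\phi=\sum_je^{H_j}\ind_{C_j}$. The function $\log f_0$ is $\rho$-H\"older because $f_0\ge\ul M$, so its oscillation on a bin is $\lesssim\delta_n^\rho=\eta_n^3$. Also $1/n\lesssim\eta_n^3$. Hence there is a constant $c$ such that
\[ f_0\le\phi\le e^{c\eta_n^3}f_0\qquad\text{whenever }H\in\Omega_n. \]
Then $\int\phi\le e^{c\eta_n^3}$, so $f_\theta\ge e^{-c\eta_n^3}f_0$, and \eqref{eq:mono} gives $l(f_\theta)\ge e^{-cn\eta_n^3}l(f_0)$.

\medskip
\noindent\textbf{Step 2: the prior density on the cube.}
We claim that the density of $H$ is at least $(b/p)^p$ on $[-R,R]^p$, for a constant $b>0$. For the D-prior, $\Gamma(\alpha_j)=\Gamma(1+\alpha_j)/\alpha_j\le p/a$, since $\Gamma\le1$ on $[1,2]$. The density is therefore
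\[ \prod_{j=1}^p\frac{\exp(\alpha_jh_j-e^{h_j})}{\Gamma(\alpha_j)}\ge\Bigl(\frac ap\,\exp(-R-e^R)\Bigr)^p. \]
For the LNGL-prior the density is
\[ \Bigl(\frac{\tau}{2\pi}\Bigr)^{p/2}(\det\Upsilon)^{1/2}\exp\Bigl(-\frac\tau2\,h^{\top}\Upsilon h\Bigr). \]
By \eqref{eq:form}, all eigenvalues of $\Upsilon$ are at least $p^{-2}$, so $(\det\Upsilon)^{1/2}\ge p^{-p}$. The same formula gives $h^{\top}\Upsilon h\lesssim p$ on $[-R,R]^p$, because a bin has boundedly many neighbours. (On a grid it has at most four. In general they have area $\asymp\delta_n^2$ and lie in a disc of radius $\lesssim\delta_n$.) This proves the claim.

\medskip
\noindent\textbf{Step 3: conclusion.}
The cube has volume $n^{-p}$, so
\[ \int l(f)\dd\Pi_n(f)\ge\Bigl(\frac b{pn}\Bigr)^pe^{-cn\eta_n^3}\,l(f_0). \]
Since $p\asymp\delta_n^{-2}$, we have $p\log(pn/b)\lesssim\delta_n^{-2}\log n=n\eta_n^3$ by \eqref{eq:rates}.
\end{proof}

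\subsection{Proof of Lemma \ref{lem:sep}}
\begin{proof}
If $x=0$ then $U$ is empty, so let $x>0$. For a Borel set $B\subset[0,\infty)$, the conditional probability of $Z\in B$ given $T=t$ is
\[ q_f(t)=\PP_f\bigl(Y\ind_{\{X\le t\}}\in B\bigr). \]
As $t$ increases, $Y\ind_{\{X\le t\}}$ jumps once, at time $X$, from $0$ to $Y$. So $q_f$ is nonincreasing if $0\in B$ and nondecreasing if $0\notin B$, and $q_0$ is $\Lambda$-Lipschitz. Choose $B$ and an interval $I\subset(0,M_1)$ as follows.
\[
\begin{array}{l|l|l|l}
\text{case}&B&I&q_f(x)\\ \hline
U=U^-&\{0\}\cup(y,\infty)&(x-\eta_n,x)&1-F(x,y)\\
U=U^+,\ x<M_1&(0,y]&(x,x+\eta_n)&F(x,y)\\
U=U^+,\ x=M_1&[0,y]&(x-\eta_n,x)&F(x,y)
\end{array}
\]
The last entry uses that $X\le M_1$ almost surely. In each row, for $f\in U$ and $t\in I$,
\[ q_f(t)\ge q_f(x)\ge q_0(x)+C\eta_n\ge q_0(t)+(C-\Lambda)\eta_n. \]
Take $Q=I\times B$. Since $q_0\le1$ and $g\ge\ul K$ on $I$,
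\[ P_f(Q)-(1+\eta_n)P_0(Q)=\int_I\bigl(q_f(t)-q_0(t)-\eta_nq_0(t)\bigr)g(t)\dd t\ge\ul K(C-\Lambda-1)\eta_n^2.\qedhere \]
\end{proof}

\begin{rem}\label{rem:boundary}
At $x=M_1$, JMP use the bound $\int_0^{M_2}f(t,v)\dd v\le M_2$ for every histogram $f$ (their equation (13)). This bound fails when most of the mass lies in one column of bins, where the integral is of order $1/\delta_n$. The third row of the table needs no bound on $f$, because it also counts the subjects with $Z=0$.
\end{rem}

\section{Discussion}\label{sec:disc}
JMP leave rates in global metrics for future work. Because \eqref{eq:main} is exponentially small, such a rate follows by the grid argument of the Glivenko--Cantelli theorem.

\begin{cor}
Under the conditions of Theorem \ref{thm:main},
\[ \EE_0\,\Pi_n\Bigl(f\colon\sup_{\cM}|F-F_0|>(C+4\Lambda)\eta_n\Bigm|\cD_n\Bigr)\to0. \]
\end{cor}

\begin{proof}
The proof of Theorem \ref{thm:main} gives \eqref{eq:main} at all points of $\cX_n\times[0,M_2]$ once $n$ exceeds a single threshold. With $m=\lfloor M_1/\eta_n\rfloor$, these points include the grid $(jM_1/m,kM_2/m)$, $0\le j,k\le m$. Let $w\in\cM$, and let $w_-$ and $w_+$ be the lower left and upper right corners of a grid cell containing it. By monotonicity,
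\[ F(w_-)-F_0(w_+)\le F(w)-F_0(w)\le F(w_+)-F_0(w_-), \]
while $F_0(w_+)-F_0(w_-)\le2\Lambda M_1/m\le4\Lambda\eta_n$. Thus $\sup_{\cM}|F-F_0|$ exceeds the maximum over the grid by at most $4\Lambda\eta_n$. The expectation in the statement is then at most $2(m+1)^2e^{-n\eta_n^3}$, which tends to zero by \eqref{eq:rates}.
\end{proof}

The law of $H$ enters only through the lower bound $(b/p)^p$ in Step 2, so the results hold for every prior of the form \eqref{eq:softmax} with that property. This includes the hierarchical priors in the simulations of JMP, where a fixed prior on $(0,\infty)$ is placed on the scale $\tau$ of the LNGL-prior or on the parameter of a $\mathrm{Dirichlet}(\tau,\dots,\tau)$ distribution. Indeed, the two density formulas in Step 2 give the bound uniformly for $\tau$ in a compact subinterval of $(0,\infty)$, and some such interval has positive prior probability. We make no claim that the rate $\eta_n$ is sharp; JMP expect that it is not.

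\end{document}
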